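\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic}
\usepackage{booktabs}
\usepackage{fullpage}
\usepackage{url}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\findldf}{\mathit{ComputeLDF}}
\newcommand{\hull}{\mathit{hull}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Loop Invariant for On-the-Fly Discrepancy Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrepancy functions turn simulations of a nonlinear system into over-approximations of its reachable states. Fan and Mitra proved that their algorithm $\findldf$ computes a local piece-wise exponential discrepancy function from one validated simulation. Their proof uses an eigenvalue perturbation theorem, two exponential estimates, an induction on reach sets, and a second induction that joins the time steps. In this paper, we give a short, self-contained proof of the same theorem, for every differentiable and globally Lipschitz vector field. We initialize all the exponents to the Lipschitz constant, which does not change the output, and show that the array of exponents is valid on the whole time horizon after every iteration. The proof consists of one integration and one induction. It needs no perturbation theorem and carries no reach set from one time step to the next.
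\end{abstract}

\section{Introduction}
\label{sec:intro}

Bounded-time safety of a dynamical system can often be established from finitely many numerical simulations~\cite{DM07,DMV13}. Each simulation is enlarged into a tube that holds all the trajectories starting near it, and the tubes are tested against the unsafe set. The radius of a tube comes from a {\em discrepancy function\/}~\cite{DMV13}, which bounds how far two trajectories can separate. A Lipschitz constant $L$ of the vector field always gives the bound $\|x-x'\|e^{Lt}$, but this is usually much too large.

In~\cite{FM15}, Fan and Mitra introduced the algorithm $\findldf$, which finds a separate exponent $b[i]$ for each time step of a simulation. It builds a convex set $S_i$ around that step and bounds the symmetric part of the Jacobian on $S_i$. Their main theorem~\cite[Theorem~3.9]{FM15} says that these exponents define a discrepancy function near the initial state. Any proof has to untangle a dependence: $b[i]$ is justified by the trajectories being in $S_i$, while the size of $S_i$ is computed from the earlier exponents. The proof in~\cite{FM15} does so by restarting the system at every sampling time from an enclosure of the reach set. It estimates the restarted trajectories twice, first with $L$ and then with $b[i]$, proves by induction that the enclosures are correct, and then joins the one-step estimates.

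This paper proves the same theorem, for differentiable and globally Lipschitz vector fields, without any restarts. We regard the algorithm as editing an answer that is correct from the outset:
\[
(L,L,\dots,L)\ \longrightarrow\ (b[1],L,\dots,L)\ \longrightarrow\ \cdots\ \longrightarrow\ (b[1],b[2],\dots,b[k]).
\]
The loop invariant is that each entry bounds the instantaneous rate at which trajectories separate during its time step. This is a separate condition on each entry, so an iteration has to justify only the entry that it overwrites. The array in hand does this, because the tube that it defines over the $i^{th}$ step already lies in $S_i$.

The proof occupies Section~\ref{sec:analysis}. The individual estimates in it are classical and are credited in Section~\ref{sec:related}; our contribution is the invariant. We do not treat the extensions in~\cite{FM15} to coordinate transformations and to systems with inputs.

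\section{Background}
\label{sec:background}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and for the matrix norm that it induces. For a compact set $S\subseteq\reals^n$ and $r\geq 0$, $B_r(S)$ is the set of points at distance at most $r$ from $S$. It is convex whenever $S$ is. The convex hull of $S\cup S'$ is $\hull(S,S')$. The largest eigenvalue of a symmetric matrix $A$ is $\lambda_{\max}(A)$, so that $y^\top Ay\leq\lambda_{\max}(A)\|y\|^2$ for every vector $y$.

\subsection{Simulations and Discrepancy Functions}

Consider the system
\begin{equation}
\label{eq:system}
\dot x=f(x),
\end{equation}
where $f:\reals^n\to\reals^n$ is differentiable and has a global Lipschitz constant $L\geq 0$. The trajectory from $x$ is denoted by $\xi(x,t)$, $t\geq 0$. Let $J_f$ be the Jacobian of $f$, and let $H=\frac12(J_f+J_f^\top)$ be its symmetric part. Note that $y^\top J_f(p)y=y^\top H(p)y$ for all $p,y\in\reals^n$. The next two definitions follow~\cite{FM15}.

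\begin{definition}
\label{def:simulation}
A {\em simulation\/} from $\theta\in\reals^n$ with precision $\epsilon\geq 0$ consists of times $0=t_0<\dots<t_k=T$ and compact sets $R_0,\dots,R_k\subseteq\reals^n$ such that
\begin{enumerate}
\item[(1)] each $R_i$ has diameter at most $\epsilon$ and contains $\xi(\theta,t_i)$, and
\item[(2)] $\xi(\theta,t)\in\hull(R_{i-1},R_i)$ whenever $t\in[t_{i-1},t_i]$.
\end{enumerate}
We write $\tau_i=t_i-t_{i-1}$.
\end{definition}

\begin{definition}
\label{def:discrepancy}
For a compact set $K\subseteq\reals^n$, a {\em $K$-local discrepancy function\/} is a continuous function $\beta:K\times K\times[0,T]\to[0,\infty)$ such that
\begin{enumerate}
\item[(1)] $\|\xi(x,t)-\xi(x',t)\|\leq\beta(x,x',t)$ for all $x,x'\in K$ and $t\in[0,T]$, and
\item[(2)] $\beta(x,x',t)\to 0$ as $\|x-x'\|\to 0$, uniformly in $x$, $x'$ and $t$.
\end{enumerate}
\end{definition}

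\section{Local discrepancy function}
\label{sec:local}

In this section, we fix a simulation from $\theta$ with precision $\epsilon$, a radius $\delta\geq 0$, and the initial set $K=B_\delta(R_0)$. The functions of interest are described by one exponent for each time step.

\begin{definition}
\label{def:piecewise}
For an array $c\in\reals^k$, let $G_c$ be the continuous function on $[0,T]$ that has $G_c(0)=0$ and constant slope $c[i]$ on $[t_{i-1},t_i]$. The {\em piece-wise exponential function with coefficients $c$\/} is
\[
\beta_c(x,x',t)=\|x-x'\|\,e^{G_c(t)}.
\]
\end{definition}

This is the closed form of~\cite[Definition~3.1]{FM15}.

\subsection{ComputeLDF Algorithm}
\label{sec:algorithm}

Figure~\ref{fig:algorithm} gives the algorithm of Fan and Mitra, with its variables indexed by the iteration. The number $\eta_i$ is half of the quantity called {\em error\/} in~\cite{FM15}. Any upper bound may be used for it, and one exists because $\|J_f\|\leq L$. How the center $s_i$ is chosen will not matter.

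We have made one change: Line~2 fills $b$ with $L$ instead of with zeros. Every entry of $b$ is overwritten before it is read, so the output is the same.

\begin{figure}[ht]
\begin{algorithmic}[1]
\STATE {\bf Input:} $(R_i,t_i)_{i=0}^k$, $J_f$, $L$, $\delta$, $\epsilon$
\STATE $\Delta_0\gets\delta$; \ $b\gets(L,\dots,L)$
\FOR{$i=1,\dots,k$}
\STATE $d_i\gets(\Delta_{i-1}+\epsilon)\,e^{L\tau_i}$
\STATE $S_i\gets B_{d_i}(\hull(R_{i-1},R_i))$; \ $s_i\gets\mathit{center}(S_i)$
\STATE $\eta_i\gets$ an upper bound on $\|H(p)-H(s_i)\|$ over $p\in S_i$
\STATE $b[i]\gets\lambda_{\max}(H(s_i))+\eta_i$
\STATE $\Delta_i\gets(\Delta_{i-1}+\epsilon)\,e^{b[i]\tau_i}$
\ENDFOR
\RETURN $b$
\end{algorithmic}
\caption{The algorithm $\findldf$ of~\cite{FM15}, with $b$ initialized to the Lipschitz constant.}
\label{fig:algorithm}
\end{figure}

\subsection{Analysis of ComputeLDF}
\label{sec:analysis}

First, we define the property that the loop preserves, and show that it is sufficient.

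\begin{definition}
\label{def:rate}
An array $c\in\reals^k$ is a {\em rate bound\/} if, for all $x,x'\in K$ and each $i$, the difference $y(t)=\xi(x,t)-\xi(x',t)$ satisfies
\begin{equation}
\label{eq:rate}
y^\top\dot y\leq c[i]\,\|y\|^2\qquad\text{on }[t_{i-1},t_i].
\end{equation}
\end{definition}

\begin{lemma}
\label{lem:integrate}
If $c$ is a rate bound, then $\beta_c$ is a $K$-local discrepancy function.
\end{lemma}

\begin{proof}
The function $e^{-2G_c}\|y\|^2$ is continuous on $[0,T]$, and on $(t_{i-1},t_i)$ its derivative is $2e^{-2G_c}(y^\top\dot y-c[i]\|y\|^2)\leq 0$. Hence it is nonincreasing, and $\|y(t)\|\leq\|y(0)\|e^{G_c(t)}=\beta_c(x,x',t)$. The other requirements of Definition~\ref{def:discrepancy} hold because $G_c$ is continuous and bounded.
\end{proof}

The main theorem follows once we check that the loop preserves this property.

\begin{theorem}[{Fan and Mitra~\cite[Theorem~3.9]{FM15}}]
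\label{thm:main}
Let $f$ be differentiable with global Lipschitz constant $L$. For every simulation and every $\delta\geq 0$, if $\findldf$ returns $b$, then $\beta_b$ is a $B_\delta(R_0)$-local discrepancy function of~\eqref{eq:system}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:integrate}, it is enough to show that the array is a rate bound throughout the run. This holds initially, since $y^\top\dot y\leq\|y\|\|\dot y\|\leq L\|y\|^2$. Suppose that it holds before the $i^{th}$ iteration, when the array is $(b[1],\dots,b[i-1],L,\dots,L)$. Only the $i^{th}$ entry changes, so we fix $t\in[t_{i-1},t_i]$ and verify~\eqref{eq:rate} for the new entry $b[i]$.

Since $\theta\in R_0\subseteq K$, every $x\in K$ has $\|x-\theta\|\leq\delta+\epsilon$, and Lemma~\ref{lem:integrate} for the old array gives
\begin{equation}
\label{eq:tube}
\|\xi(x,t)-\xi(\theta,t)\|
\ \leq\ (\delta+\epsilon)\,e^{\sum_{j<i}b[j]\tau_j}\,e^{L\tau_i}
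\ \leq\ (\Delta_{i-1}+\epsilon)\,e^{L\tau_i}
\ =\ d_i.
\end{equation}
The second inequality holds because $\Delta_0=\delta$ and, by Line~8, $\Delta_j+\epsilon\geq(\Delta_{j-1}+\epsilon)e^{b[j]\tau_j}$ for $1\leq j<i$. As $\xi(\theta,t)\in\hull(R_{i-1},R_i)$, we conclude that $\xi(x,t)\in S_i$ for every $x\in K$.

Now take $x,x'\in K$, and write $y$ and $\dot y$ for the values of $y(\cdot)$ and its derivative at $t$. Apply the mean value theorem to the real function $r\mapsto y^\top f(\xi(x',t)+ry)$ on $[0,1]$. It gives $y^\top\dot y=y^\top J_f(p)y$ for some $p$ on the segment from $\xi(x',t)$ to $\xi(x,t)$, and $p\in S_i$ because $S_i$ is convex. By Lines~6 and~7,
\begin{equation}
\label{eq:form}
y^\top\dot y
=y^\top H(s_i)\,y+y^\top\bigl(H(p)-H(s_i)\bigr)y
\leq\bigl(\lambda_{\max}(H(s_i))+\eta_i\bigr)\|y\|^2
=b[i]\,\|y\|^2.
\end{equation}
Thus the new array is a rate bound.
\end{proof}

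\subsection{Reachtubes and variants}
\label{sec:variants}

The enclosures of the states reachable from $K$, which~\cite{FM15} establishes on the way to the theorem, can now be read off from it.

\begin{corollary}
\label{cor:reach}
In the setting of Theorem~\ref{thm:main}, let $\Delta_i'=\max\{\Delta_i,\Delta_{i-1}+\epsilon\}$. For all $x\in B_\delta(R_0)$ and $t\in[t_{i-1},t_i]$,
\[
\xi(x,t_i)\in B_{\Delta_i}(R_i)
\qquad\text{and}\qquad
\xi(x,t)\in B_{\Delta_i'}(\hull(R_{i-1},R_i)).
\]
\end{corollary}

\begin{proof}
Repeating~\eqref{eq:tube} with the final array gives $\|\xi(x,t)-\xi(\theta,t)\|\leq(\Delta_{i-1}+\epsilon)e^{b[i](t-t_{i-1})}$. The right side is monotone in $t$, and it equals $\Delta_{i-1}+\epsilon$ at $t_{i-1}$ and $\Delta_i$ at $t_i$. Both claims now follow from Definition~\ref{def:simulation}.
\end{proof}

The proof of Theorem~\ref{thm:main} also justifies three variants of the algorithm.
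\begin{enumerate}
\item[(a)] The loop in Figure~\ref{fig:algorithm} may be stopped after any iteration. The current array is a rate bound, so it defines a $K$-local discrepancy function on all of $[0,T]$.
\item[(b)] Line~7 may store the smaller of its value and $L$, since both satisfy~\eqref{eq:rate}.
\item[(c)] The simulation error need only be added once. That is, Line~4 may set $d_i$ equal to $(\delta+\epsilon)\exp(\sum_{j<i}b[j]\tau_j+L\tau_i)$, the first bound in~\eqref{eq:tube}.
\end{enumerate}

\section{Comparison with other proofs}
\label{sec:comparison}

Table~\ref{tab:comparison} records what becomes of each part of the proof in~\cite{FM15}. Besides elementary calculus, Section~\ref{sec:analysis} uses only the Cauchy--Schwarz inequality and the bound $y^\top Ay\leq\lambda_{\max}(A)\|y\|^2$. It never integrates the Jacobian, and it does not need the continuity of $J_f$ that is assumed in~\cite{FM15}.

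\begin{table}[ht]
\small
\centering
\caption{The proof in~\cite{FM15} and the present proof.}
\label{tab:comparison}
\begin{tabular}{p{0.52\textwidth}p{0.40\textwidth}}
\toprule
Step in~\cite{FM15} (numbered as there) & In this paper\\
\midrule
Two exponential estimates for restarted trajectories, with $L$ and with $b[i]$ (Lemmas 3.2 and 3.7) & One integration over $[0,T]$ (Lemma~\ref{lem:integrate}), of which \eqref{eq:tube} is an instance\\[3pt]
Integral mean value formula for vector functions (Lemma 3.3 and appendix) & Mean value theorem in one variable\\[3pt]
Eigenvalue perturbation by the Courant--Fischer theorem (Theorem 3.4, Corollary 3.5, Lemma 3.6 and appendix) & Not needed; \eqref{eq:form} evaluates a quadratic form at one vector\\[3pt]
Induction on reach sets (Lemma 3.8) & Not needed\\[3pt]
Second induction, joining the one-step distance bounds (proof of Theorem 3.9) & The only induction, which changes one entry of the array\\
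\bottomrule
\end{tabular}
\end{table}

One can also shorten the proof in~\cite{FM15} with the standard theory of logarithmic norms. Their subadditivity replaces the perturbation theorem, and the fundamental inequality of~\cite[Section~I.10]{HNW} supplies the one-step estimates. That route quotes an inequality whose proof contains the mean value and integration steps. Applied step by step, it also leaves the last two rows of the table as they were: one must still show that the trajectories arrive in the set from which the next step starts, and then compose the estimates. The invariant removes both tasks. Inequality~\eqref{eq:rate} concerns only trajectories that start in $K$ at time $0$, and its instances on different intervals are composed by the single integration in Lemma~\ref{lem:integrate}.

\section{Related Work}
\label{sec:related}

Discrepancy functions were introduced in~\cite{DMV13}. The algorithm, Theorem~\ref{thm:main}, the enclosures in Corollary~\ref{cor:reach}, and the idea of bounding the Jacobian on a coarse Lipschitz enclosure are all from~\cite{FM15}, which is the closest earlier work. In~\cite{MA15}, the authors compute reach sets from simulations and a user-supplied bound on the matrix measure of the Jacobian. In~\cite{FKJM16}, the exponents are improved by optimizing the metric. In~\cite{FMMBMS18}, the authors treat systems with a fixed input signal. They prove the estimate for one interval on a given enclosure, and refer to~\cite{FM15} for the piece-wise construction. They also bloat simulations starting from the radius $\delta+\epsilon$, as we do in~\eqref{eq:tube}.

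Bounds on the separation of trajectories by logarithmic norms go back to Dahlquist and Lozinskii; see~\cite[Section~I.10]{HNW}. They also underlie contraction analysis~\cite{LS98}. Inequality~\eqref{eq:rate} is a one-sided Lipschitz condition imposed along trajectories, and Lemma~\ref{lem:integrate} is the usual Gronwall-type argument for such conditions~\cite[Section~IV.12]{HW}. The use of the scalar mean value theorem to pass from the Jacobian to a one-sided condition appears in the account of Demidovich's work in~\cite{PPWN04}. The splitting in~\eqref{eq:form} is the standard proof of Weyl's inequality for the largest eigenvalue.

Validated integrators commonly work in two phases per step: they find a rough enclosure for the whole step, and then a tight enclosure at its end, from which the next step starts~\cite{NJC99}. Versions that use logarithmic norms appear in~\cite{KZ07} and, more recently, in~\cite{ZY26}. The latter also repeatedly refines enclosures that are already valid. Our argument is similar in spirit, but the object that it revises is an array of rates. We have not seen this invariant used to prove Theorem~\ref{thm:main}.

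\section{Conclusions and Future Work}

We have proved the correctness of $\findldf$, for differentiable and globally Lipschitz vector fields, from a single loop invariant: when initialized to the Lipschitz constant, the array of exponents is always a rate bound. The reachtube used for verification follows as a corollary. Natural next steps are to check the argument in a proof assistant, and to look for a similar invariant for algorithms that change the metric between time steps.

\end{document}
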